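# A SHORT CONVERGENCE PROOF FOR AOR-LIKE AND SSOR-LIKE MULTISPLITTING METHODS WITH PREWEIGHTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Yun proved that the AOR-like and SSOR-like multisplitting methods with preweighting, in the block form introduced by White, converge for an $H$-matrix $A=D-F$ with $D=\operatorname{diag}(A)$. They assume that the diagonal blocks are split without cancellation and that $0<\omega<2/(1+\alpha)$, where $\alpha=\rho(|D|^{-1}|F|)$, with $0<\gamma\le\omega$ in the AOR-like case. We obtain both results from one componentwise inequality for an eigenvector of the iteration matrix. The proof is self-contained and treats underrelaxation and overrelaxation together. Under the same assumptions, it also bounds the spectral radius of the iteration matrix by $|1-\omega|+\omega\alpha$.

*Mathematics Subject Classification.* 65F10.

*Key words and phrases.* multisplitting method, preweighting, $H$-matrix, AOR, SSOR.

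## 1. Introduction

This paper concerns the iterative solution of a linear system

$$Ax=b,\qquad x,b\in\mathbb R^n, \tag{1}$$

with an $H$-matrix $A\in\mathbb R^{n\times n}$, by multisplitting methods with preweighting.

Absolute values, inequalities and maxima of vectors and matrices are understood entrywise. We write $\rho(A)$ for the spectral radius of $A$ and $\operatorname{diag}(A)$ for its diagonal part. The block diagonal matrix with blocks $X_1,\dots,X_m$ is denoted by $X_1\oplus\cdots\oplus X_m$.

If $A=D-F$ with $D=\operatorname{diag}(A)$, then $\langle A\rangle=|D|-|F|$ is the *comparison matrix* of $A$. We say that $A$ is an *$H$-matrix* when $\langle A\rangle$ is nonsingular and $\langle A\rangle^{-1}\ge0$. A *splitting* is a decomposition $A=M-N$ with nonsingular $M$. A *multisplitting* $(M_k,N_k,E_k)$, $k=1,\dots,\ell$, consists of splittings $A=M_k-N_k$ and nonnegative diagonal matrices $E_k$ whose sum is $I$.

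We need two textbook facts (see [7]), whose proofs are included for completeness.

**Lemma 1.1.**

(a) *Let $T\ge0$ be a square matrix and let $\theta\ge0$. If $\theta w\le Tw$ for some nonzero vector $w\ge0$, then $\theta\le\rho(T)$.*

(b) *If $A=D-F$ is an $H$-matrix with $D=\operatorname{diag}(A)$, then $D$ is nonsingular and $\rho(|D|^{-1}|F|)<1$.*

*Proof.* (a) If $\theta>\rho(T)$, then $w\le(T/\theta)^pw\to0$ as $p\to\infty$, which is impossible.

(b) Since $|D|\langle A\rangle^{-1}=I+|F|\langle A\rangle^{-1}\ge I$, no diagonal entry of $D$ vanishes. If $|D|^{-1}|F|v=\mu v$ with $|\mu|\ge1$, then $\langle A\rangle|v|\le0$. Multiplying by $\langle A\rangle^{-1}\ge0$ gives $v=0$. $\square$

The block multisplitting considered here is due to White [9], who proved a convergence theorem for matrices with nonnegative inverse. Frommer and Mayer [4] treated $H$-compatible splittings of the diagonal blocks of an $H$-matrix. Han and Yun then established convergence of the AOR-like method [5, Theorem 2.3] and the SSOR-like method [5, Theorem 2.6]. These are the main convergence results of [5], and they are the results that we prove again. A related paper by the same authors is [6], which we have not been able to consult.

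The proofs in [5] have four cases, since $\omega\le1$ and $\omega>1$ are separated for each method. One case is reduced to the theorem of Frommer and Mayer. Each of the other three constructs an auxiliary multisplitting and applies White's theorem to it. The two iteration matrices are then compared block by block, using the inequality $|X^{-1}|\le\langle X\rangle^{-1}$ for $H$-matrices $X$. We know of no simpler published proof. The proof below needs none of these tools.

Its ingredients have a long history. The matrix $|1-\omega|I+\omega|D|^{-1}|F|$ and the corresponding range of $\omega$ are classical in the study of chaotic relaxation [2], the SSOR method [1] and relaxed multisplittings [3]. Writing an SSOR step as two half-steps is standard, as is taking absolute values in an eigenvalue equation [7]. Closest in spirit is the estimate of Vigna [8] for step-asynchronous SOR on $M$-matrices, which uses a weighted maximum norm and induction over the order of the updates. In the SSOR-like method there need not be such an order, because the second half-step may be a nontriangular system. We instead take the componentwise maximum of the absolute values of an eigenvector, its half-step and its image. This requires neither an order of updates nor a weight vector.

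Section 2 describes the methods and proves the convergence theorem. Section 3 contains some remarks on the proof.

## 2. Convergence of the AOR-like and SSOR-like methods

Given a multisplitting $(M_k,N_k,E_k)$, $k=1,\dots,\ell$, of $A$, the method with preweighting for (1) is the iteration $x_{i+1}=H_0x_i+G_0b$, where

$$G_0=\sum_{k=1}^{\ell}M_k^{-1}E_k,\qquad H_0=I-G_0A. \tag{2}$$

It converges to the solution of (1) for every initial vector if $\rho(H_0)<1$.

We use the multisplitting of [4, 5, 9]. Partition $A$ as

$$A=\begin{pmatrix}A_1&-C_{1,2}&\cdots&-C_{1,\ell+1}\\-C_{2,1}&A_2&\cdots&-C_{2,\ell+1}\\\vdots&\vdots&\ddots&\vdots\\-C_{\ell+1,1}&-C_{\ell+1,2}&\cdots&A_{\ell+1}\end{pmatrix}=(A_1\oplus\cdots\oplus A_{\ell+1})-R-S. \tag{3}$$

Here the $A_k$ are square, $R$ consists of the blocks $C_{\ell+1,j}$ in the last block row, and $S$ consists of the blocks $C_{i,j}$ in the first $\ell$ block rows. Choose splittings $A_k=B_k-C_k$ and put $B=B_1\oplus\cdots\oplus B_{\ell+1}$. For $k=1,\dots,\ell$, let $R_k$ have the block $C_{\ell+1,k}$ in position $(\ell+1,k)$ and zeros elsewhere, and set

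$$M_k=B-R_k,\qquad N_k=M_k-A,\qquad E_k=0\oplus\cdots\oplus I\oplus\cdots\oplus0\oplus e_kI. \tag{4}$$

The block $I$ of $E_k$ is in position $k$, and the numbers $e_k\ge0$ satisfy $\sum_{k=1}^\ell e_k=1$.

This method is induced by a single splitting of $A$. The identity expressing this also appears in [5, (10)], where it is used for a comparison result.

**Lemma 2.1.** *For the multisplitting (4), $(B-R)G_0=I$.*

*Proof.* Fix $k$ and let $Y=M_k^{-1}E_k$. For $j\notin\{k,\ell+1\}$, the $j$th block row of $M_kY=E_k$ reads $B_jY_j=0$, so the $j$th block row $Y_j$ of $Y$ is zero. The matrices $B-R$ and $M_k$ differ only in the block columns with these indices $j$. Hence $(B-R)Y=M_kY=E_k$. Now sum over $k$. $\square$

Cases (a) and (b) of the next theorem contain Theorems 2.3 and 2.6 of [5], respectively. Only $B_k$ has to be specified, since $C_k=B_k-A_k$.

**Theorem 2.2.** *Let $A=D-F$ be an $H$-matrix partitioned as in (3), where $D=\operatorname{diag}(A)$. Let $\alpha=\rho(|D|^{-1}|F|)$ and $0<\omega<\frac{2}{1+\alpha}$. For $k=1,\dots,\ell+1$, suppose that*

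$$A_k=D_k-L_k-V_k,\qquad \langle A_k\rangle=|D_k|-|L_k|-|V_k|,$$

*where $D_k=\operatorname{diag}(A_k)$, $L_k$ is strictly lower triangular, and $V_k$ need not be triangular. Choose the matrices $B_k$ in one of the following two ways:*

(a) *(AOR-like) $B_k=\frac1\omega(D_k-\gamma L_k)$ for all $k$, where $0\le\gamma\le\omega$;*

(b) *(SSOR-like) $B_k=\frac1{\omega(2-\omega)}(D_k-\omega L_k)D_k^{-1}(D_k-\omega V_k)$ for all $k$.*

*Then the $B_k$ are nonsingular, and the iteration matrix given by (2) and (4) satisfies*

$$\rho(H_0)\le|1-\omega|+\omega\alpha<1.$$

*Proof.* Put $L=L_1\oplus\cdots\oplus L_{\ell+1}$ and $V=V_1\oplus\cdots\oplus V_{\ell+1}$. By (3) and the hypothesis on the $A_k$,

$$F=L+V+R+S,\qquad |F|=|L|+|V|+|R|+|S|. \tag{5}$$

Let $T=|1-\omega|I+\omega|D|^{-1}|F|$. Since $\alpha<1$ by Lemma 1.1(b),

$$\rho(T)\le|1-\omega|+\omega\alpha=\max\{1-\omega(1-\alpha),\ \omega(1+\alpha)-1\}<1. \tag{6}$$

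The triangular matrices $D-\gamma L$ and $D-\omega L$ are nonsingular. So is $D-\omega V$, because $Dv=\omega Vv$ implies $|v|\le T|v|$, and then $v=0$ by Lemma 1.1(a) and (6). Thus $B$ is nonsingular.

Let $\lambda$ be an eigenvalue of $H_0$ with eigenvector $x\in\mathbb C^n$, and put $y=H_0x=\lambda x$. In case (a), let $z=y$. In case (b), put $\gamma=\omega$ and define the half-step $z$ by

$$(2-\omega)D(z-x)=(D-\omega V)(y-x). \tag{7}$$

Lemma 2.1 gives $(B-R)(y-x)=-Ax$. In both cases, therefore,

$$(D-\gamma L)(z-x)=\omega B(y-x)=\omega\big(R(y-x)-Ax\big).$$

Substituting $A=D-L-V-R-S$, we get

$$Dz=(1-\omega)Dx+\gamma Lz+(\omega-\gamma)Lx+\omega(Vx+Ry+Sx). \tag{8}$$

In case (b), equation (7) says that $D(y-z)=(1-\omega)D(z-x)+\omega V(y-x)$. Adding this to (8) gives

$$Dy=(1-\omega)Dz+\omega(Lz+Vy+Ry+Sx). \tag{9}$$

Now let $w=\max\{|x|,|y|,|z|\}$, which is nonzero. By (5) and $0\le\gamma\le\omega$, the right-hand sides of (8) and (9) are bounded in absolute value by $|1-\omega||D|w+\omega|F|w=|D|Tw$. Since $y=z$ in case (a), we have in both cases

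$$|y|\le Tw,\qquad |z|\le Tw.$$

Put $\theta=\min\{1,|\lambda|\}$. Then $\theta\le 1$ and $\theta|x|\le|y|$, so

$$\theta w\le\max\{|y|,|z|\}\le Tw.$$

Lemma 1.1(a) yields $\theta\le\rho(T)<1$. Hence $|\lambda|=\theta\le\rho(T)$, and (6) completes the proof. $\square$

The next example shows that, in case (a), neither the bound nor the range of $\omega$ can be improved without further assumptions.

**Example 2.3.** Let $0\le a<1$, let all blocks $C_{i,j}$ be zero, and for every $k$ take

$$A_k=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad L_k=0,\qquad V_k=\begin{pmatrix}0&a\\a&0\end{pmatrix}.$$

Then $A$ is an $H$-matrix with $\alpha=a$. The AOR-like method has $H_0=I-\omega A$, whose eigenvalues are $1-\omega\pm\omega a$. Thus $\rho(H_0)=|1-\omega|+\omega\alpha$ for every $\omega>0$, and $\rho(H_0)\ge1$ when $\omega\ge2/(1+\alpha)$.

## 3. Concluding remarks

Theorem 2.2 recovers both convergence theorems of Han and Yun under their original hypotheses. It also allows $\gamma=0$ and gives an explicit bound for $\rho(H_0)$ that does not depend on the partition or on the weights $e_k$. We make no claim of sharpness in the SSOR-like case. The comparison results for $M$-matrices in [5] are separate statements and are not considered here.

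An SSOR-like splitting $A_k=B_k-C_k$ need not be $H$-compatible, that is, it need not satisfy $\langle A_k\rangle=\langle B_k\rangle-|C_k|$ [5, Example 2.5]. This prevents a direct use of the theorem of Frommer and Mayer. It does not affect the proof above, where $B_k^{-1}$ and $C_k$ are never estimated. Absolute values are taken in the relaxation equations (8) and (9), in which each of $L$, $V$, $R$ and $S$ occurs with total weight $\omega$. This is why the same matrix $T$ serves for both methods over the whole range $0<\omega<2/(1+\alpha)$.
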